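# An exact condition for directional Lipschitz continuity of the value function of a convex program

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a parametric convex program violates the constraint qualification or has an unbounded solution set, its value function may still be Lipschitz in some directions. We determine these directions through the marginal value game, which is played on the sets of solutions and multipliers. The value function is Lipschitz in every direction whose game has a nonempty compact set of saddle points. If tilts and right-hand sides are among the parameters, this condition is also necessary, and the saddle points give the directional solution set and the directional Clarke subdifferential exactly. For an arbitrary parametrization it is the weakest possible first-order condition. We deduce a criterion for ordinary Lipschitz continuity that can hold without a constraint qualification. In that case the number of parameters is limited by the existence of nonsingular bilinear maps, and in a basic case the exact limit is a Radon–Hurwitz number. For linear programs we compute the directional limiting subdifferential in every direction.

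## 1. Introduction

We study the parametric program
$$
(P_x)\qquad \min_{y\in\Omega}\ f(x,y)\quad\text{s.t.}\quad P(x,y)\in\Gamma,
$$
where $x\in\mathbb R^n$ and the sets $\Omega\subseteq\mathbb R^m$ and $\Gamma\subseteq\mathbb R^p$ are nonempty, closed and convex. Let $\sigma$ be the support function of $\Gamma$, and put
$$
D:=\operatorname{dom}\sigma,\qquad L(x,y,\lambda):=f(x,y)+\langle\lambda,P(x,y)\rangle .
$$
Throughout, $(f,P)$ is a *convex family*. This means that $f,P,\nabla_xf,\nabla_xP$ are continuous on $\mathbb R^n\times\Omega$ and that $L(x,\cdot,\lambda)$ is convex for all $x$ and all $\lambda\in D$. We assume neither differentiability in $y$ nor convexity in $x$. Linear and semidefinite programs with all their data as parameters are examples.

Let $V(x)$ and $S(x)$ be the optimal value and the solution set of $(P_x)$. Fix $\bar x$ with $V(\bar x)$ finite, put $Y:=S(\bar x)$, and let $\Lambda$ be the set of Lagrange multipliers of $(P_{\bar x})$.

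The classical theory takes $Y$ and $\Lambda$ nonempty and compact. For $\Lambda$ this amounts to Robinson's constraint qualification. By the marginal value theorem of Mills [16], Williams [21] and Gol'shtein [13], $V'(\bar x;u)$ is then the value of the zero-sum game
$$
g_u(y,\lambda):=\langle\nabla_xL(\bar x,y,\lambda),u\rangle,\qquad (y,\lambda)\in Y\times\Lambda, \tag{1.1}
$$
in which $y$ minimizes and $\lambda$ maximizes. For linear programs, the same hypothesis characterizes stability under all small changes of the data [18]. Subdifferential estimates under constraint qualifications can be found in Gauvin and Dubeau [9] and in Guo, Ye and Zhang [14].

Bonnans and Shapiro [8, Theorem 4.24] obtain the derivative formula under a compactness assumption and Gollan's directional regularity condition [12], imposed at every solution. Without regularity the value may jump. Its limits along fixed rays are studied in [3, 17, 20].

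Using the directional constructions of [7, 10, 11], Bai and Ye [4, 5] estimated the directional subdifferentials of $V$ for general nonconvex problems. They also gave sufficient conditions for $V$ to be Lipschitz in a direction [5, Theorem 3.3]. These combine metric subregularity, a compactness or stability property of $S$, and the requirement that the directional abnormal multipliers contribute nothing in $x$. Directional derivatives are treated in [6], and Mao and Ye [15] work in Asplund spaces. These results give sufficient conditions and upper estimates. We ask the following.

*In exactly which directions is the value function of a convex program Lipschitz, and what are its directional solutions and subgradients there?*

Let $Z_u=Y_u\times\Lambda_u$ be the set of saddle points of (1.1). We call $u$ **saddle-regular** if $Z_u$ is nonempty and compact. The sets $Y$ and $\Lambda$ themselves may both be unbounded. We prove three main results.

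- Saddle-regularity alone makes $V$ Lipschitz in direction $u$, and the directional subdifferential is estimated by the saddle points (Theorem 3.1).
- If the family contains the canonical perturbations, saddle-regularity is necessary, and the directional solution set and Clarke subdifferential are given by equalities (Theorem 3.2).
- For any family and any $u\ne0$, neither the condition nor the estimate can be improved using the data and their $x$-derivatives at $\bar x$ (Theorem 3.3).

All nonzero directions can be saddle-regular even though the constraint qualification fails. Theorem 4.2 determines how many parameters such a family can have.

Section 2 collects definitions and three auxiliary results. Section 3 proves the main theorems. Section 4 treats perturbations in all directions, the number of parameters, linear programs, and nonconvex terms of higher order.

## 2. Preliminaries and auxiliary results

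We write $\mathbb B$ and $\mathcal B$ for the open and closed unit balls, and $C^\rho:=C\cap\rho\mathcal B$. The recession cone and lineality space of a closed convex set $C$ are $\operatorname{rec}C$ and $\operatorname{lin}C$. The regular, limiting and Clarke subdifferentials are $\widehat\partial$, $\partial$ and $\partial^c$. The notation $x^k\xrightarrow{u}\bar x$ stands for $x^k=\bar x+t_ku^k$ with $t_k\downarrow0$ and $u^k\to u$. Outer limits of sets along such sequences are written $\limsup_{x\xrightarrow{u}\bar x}$.

**Definition 2.1** (Directional notions; see [5]). The function $V$ is *Lipschitz in direction $u$* at $\bar x$ if it is finite and Lipschitz on a directional neighborhood
$$
\bar x+\big\{z\in\varepsilon\mathbb B:\ \big\|\|u\|z-\|z\|u\big\|\le\delta\|z\|\|u\|\big\},\qquad \varepsilon,\delta>0 .
$$
The set $\partial V(\bar x;u)$ consists of the limits of vectors $\zeta^k\in\widehat\partial V(x^k)$ with $x^k\xrightarrow{u}\bar x$ and $V(x^k)\to V(\bar x)$. The directional solution set is
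$$
S(\bar x;u):=S(\bar x)\cap\limsup_{x\xrightarrow{u}\bar x}S(x).
$$
If $V$ is Lipschitz in direction $u$, then $\partial^cV(\bar x;u):=\operatorname{co}\partial V(\bar x;u)$.

In the Lipschitz case, [4, Proposition 2.1] gives
$$
\limsup_{x\xrightarrow{u}\bar x}\partial^cV(x)\subseteq\partial^cV(\bar x;u). \tag{2.1}
$$
Directional derivatives are always meant in the Hadamard sense.

We recall some standard duality [8, 19]. Put $K(x,y,\lambda):=L(x,y,\lambda)-\sigma(\lambda)$ for $(y,\lambda)\in\Omega\times D$. Then $\sup_\lambda K(x,y,\lambda)$ equals $f(x,y)$ for feasible $y$ and $+\infty$ otherwise. When $V(x)$ is finite, the multiplier set is
$$
\Lambda(x):=\Big\{\lambda\in D:\ \inf_{y\in\Omega}K(x,y,\lambda)=V(x)\Big\},
$$
and $Z(x):=S(x)\times\Lambda(x)$ is the saddle set of $K(x,\cdot,\cdot)$. Otherwise we put $Z(x):=\emptyset$. The set $\Lambda(x)$ is the subdifferential at $0$ of the convex function
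$$
b\mapsto\inf\{f(x,y):\ y\in\Omega,\ P(x,y)+b\in\Gamma\}. \tag{2.2}
$$

The first lemma lets us work on bounded sets.

**Lemma 2.2.** *Let $k$ be a real convex–concave function on a product $X\times M$ of convex sets. Suppose that $k$ has a saddle point on $X^\rho\times M^\rho$ lying in $\rho\mathbb B\times\rho\mathbb B$. Then every saddle point on $X^\rho\times M^\rho$ is a saddle point on $X\times M$.*

**Proof.** Let $(y_0,\lambda_0)$ be the given saddle point, with value $v$. Let $(y,\lambda)$ be any saddle point on $X^\rho\times M^\rho$. Then $(y,\lambda_0)$ is one too, so $\lambda_0$ is a local, hence global, maximizer of $k(y,\cdot)$ on $M$. Thus $\sup_Mk(y,\cdot)=v$. In the same way $\inf_Xk(\cdot,\lambda)=v$. ∎

Next we express saddle-regularity by conditions at $\bar x$. For $\lambda\in\Lambda$ the function $L(\bar x,\cdot,\lambda)$ is constant on $Y$. Hence $g_u(\cdot,\lambda)$ is a limit of convex difference quotients on $Y$. The same is true of $g_{-u}=-g_u$. Therefore
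$$
\nabla_xL(\bar x,\cdot,\cdot)\ \text{ is affine in each variable on }Y\times\Lambda. \tag{2.3}
$$
If $Y$ and $\Lambda$ are nonempty, define for $r\in\operatorname{rec}Y$ and $s\in\operatorname{rec}\Lambda$
$$
\begin{aligned}
E(r)&:=\{\nabla_xL(\bar x,y+r,\lambda)-\nabla_xL(\bar x,y,\lambda):\ \lambda\in\Lambda\},\\
F(s)&:=\{\nabla_xP(\bar x,y)^Ts:\ y\in Y\}.
\end{aligned}
$$
By (2.3), both sets are convex, and $E(r)$ does not depend on the choice of $y\in Y$. The conditions below are the recession conditions of [19, Section 37] applied to the game (1.1).

**Proposition 2.3.** *A direction $u$ is saddle-regular if and only if $Y$ and $\Lambda$ are nonempty and the following hold.*

- **(C1)** *For each nonzero $r\in\operatorname{rec}Y$ there is $\xi\in E(r)$ with $\langle\xi,u\rangle>0$.*
- **(C2)** *For each nonzero $s\in\operatorname{rec}\Lambda$ there is $\xi\in F(s)$ with $\langle\xi,u\rangle<0$.*

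**Proof.** Let $(y,\lambda)\in Z_u$. If (C1) fails at $r$, then for all $\tau\ge0$
$$
\sup_\Lambda g_u(y+\tau r,\cdot)\le\sup_\Lambda g_u(y,\cdot)=\inf_Yg_u(\cdot,\lambda).
$$
So $(y+\tau r,\lambda)\in Z_u$, and $Z_u$ is unbounded. Failure of (C2) is treated symmetrically.

Conversely, assume (C1) and (C2). The unit vectors of $\operatorname{rec}Y$ form a compact set, so a finite nonempty set $\Lambda'\subseteq\Lambda$ supplies all the vectors $\xi$ needed in (C1). Then $\phi:=\max_{\lambda\in\Lambda'}g_u(\cdot,\lambda)$ has compact lower level sets on $Y$ and is bounded below. Likewise, for a finite nonempty $Y'\subseteq Y$, the function $\psi:=\min_{y\in Y'}g_u(y,\cdot)$ has compact upper level sets on $\Lambda$ and is bounded above. Hence
$$
Q:=\{(y,\lambda)\in Y\times\Lambda:\ \phi(y)\le\psi(\lambda)\}
$$
is compact. It contains the closed set $Z_u$. For large $\rho$ it also contains the saddle points of $g_u$ on $Y^\rho\times\Lambda^\rho$, which exist by the minimax theorem. Taking $\rho$ so large that $Q\subseteq\rho\mathbb B\times\rho\mathbb B$, we obtain $Z_u\ne\emptyset$ from Lemma 2.2. ∎

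The cone $\operatorname{rec}\Lambda$ consists of the abnormal multipliers. Gollan's condition at every solution requires $\langle s,\nabla_xP(\bar x,y)u\rangle<0$ for every nonzero abnormal $s$ and *every* $y\in Y$. Condition (C2) requires this for only *one* $y$, which may depend on $s$. A larger solution set thus makes (C2) easier to satisfy.

The last lemma is a saddle-point form of the viscosity selection principle [2]. Inequality (2.4) in its proof is the one behind the classical marginal value theorem.

**Lemma 2.4.** *Let $q$ be a continuous convex–concave function on $\mathbb R^m\times\mathbb R^p$, and let $W$ be the saddle set of $g_u+q$ on $Y\times\Lambda$. Given $t_k\downarrow0$ and $u^k\to u$, let $W_k$ be the saddle set on $\Omega\times D$ of*
$$
K_k:=K(\bar x+t_ku^k,\cdot,\cdot)+t_kq .
$$

(a) *Every cluster point of a sequence $(y^k,\lambda^k)\in W_k$ belongs to $W$.*

(b) *If $\emptyset\ne W\subseteq\rho\mathbb B\times\rho\mathbb B$, then $\emptyset\ne W_k\subseteq\rho\mathbb B\times\rho\mathbb B$ for large $k$. Moreover, if $v_k$ is the saddle value of $K_k$, then $(v_k-V(\bar x))/t_k$ tends to the saddle value of $g_u+q$.*

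**Proof.** Put $K_0:=K(\bar x,\cdot,\cdot)$. By continuity of $\nabla_xL$, the quotients $(K_k-K_0)/t_k$ converge to $g_u+q$ uniformly on bounded subsets of $\Omega\times D$. We treat both parts together, with $\rho=\infty$ (no truncation) in (a).

In (b), $K_k$ has a saddle point on $\Omega^\rho\times D^\rho$. Indeed, Sion's minimax theorem applies because $\Omega^\rho$ is compact, and the outer supremum is attained because $-\sigma$ is upper semicontinuous on $\rho\mathcal B$.

Let $(y^k,\lambda^k)$ be saddle points of $K_k$ on $\Omega^\rho\times D^\rho$, with values $v_k$, converging along a subsequence to $(\tilde y,\tilde\lambda)$. Pass to the limit in $K_k(y^k,\lambda)\le K_k(y,\lambda^k)$, using the lower semicontinuity of $\sigma$. This shows that $\tilde\lambda\in D$ and that $(\tilde y,\tilde\lambda)$ is a saddle point of $K_0$ on $\Omega^\rho\times D^\rho$. Hence $(\tilde y,\tilde\lambda)\in Y\times\Lambda$, by Lemma 2.2 in case (b).

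For $(y,\lambda)\in Y^\rho\times\Lambda^\rho$ we have
$$
K_k(y^k,\lambda)\le v_k\le K_k(y,\lambda^k),\qquad K_0(y,\lambda^k)\le V(\bar x)\le K_0(y^k,\lambda).
$$
It follows that
$$
(K_k-K_0)(y^k,\lambda)\le v_k-V(\bar x)\le(K_k-K_0)(y,\lambda^k). \tag{2.4}
$$
Divide by $t_k$ and pass to the limit. Then $(\tilde y,\tilde\lambda)$ is a saddle point of $g_u+q$ on $Y^\rho\times\Lambda^\rho$, and $(v_k-V(\bar x))/t_k$ tends to its value along the subsequence. Thus $(\tilde y,\tilde\lambda)\in W$, again by Lemma 2.2 in case (b). This proves (a).

In (b), every subsequence of truncated saddle points has a cluster point. Hence the whole sequence of quotients converges, and for large $k$ all truncated saddle points lie in $\rho\mathbb B\times\rho\mathbb B$. By Lemma 2.2 they form the set $W_k\cap(\rho\mathcal B\times\rho\mathcal B)$. Since $W_k$ is convex, it has no other points. ∎

## 3. Directional Lipschitz continuity and subdifferentials of the value function

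Define
$$
G_u:=\{\nabla_xL(\bar x,y,\lambda):\ (y,\lambda)\in Z_u\}.
$$
We begin with sufficiency. It needs no metric subregularity, inf-compactness, inner calmness or continuity of $V$ as a hypothesis.

**Theorem 3.1.** *Let $u$ be saddle-regular, and choose $\rho$ with $Z_u\subseteq\rho\mathbb B\times\rho\mathbb B$.*

(i) *For all $x\neq\bar x$ in a directional neighborhood of $\bar x$ in direction $u$, we have $\emptyset\ne Z(x)\subseteq\rho\mathbb B\times\rho\mathbb B$. Moreover, $\emptyset\ne S(\bar x;u)\subseteq Y_u$.*

(ii) *$V$ is Lipschitz in direction $u$, and $V'(\bar x;u)=\min_{y\in Y}\sup_{\lambda\in\Lambda}g_u(y,\lambda)$.*

(iii) *$\emptyset\ne\partial V(\bar x;u)\subseteq G_u$.*

**Proof.** If the first assertion failed on every directional neighborhood, it would fail along a sequence $x^k\xrightarrow{u}\bar x$. Hence (i) and the derivative formula follow from Lemma 2.4 with $q=0$.

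At every point $x$ of this directional neighborhood, including $\bar x$, the set $Z(x)$ meets $\rho\mathbb B\times\rho\mathbb B$. So there $V$ agrees with
$$
V_\rho(x):=\min_{y\in\Omega^\rho}\sup_{\lambda\in D^\rho}K(x,y,\lambda). \tag{3.1}
$$
This function is Lipschitz on a full neighborhood of $\bar x$, because $\nabla_xL$ is bounded on bounded sets. This proves (ii).

If $Z(x)$ is nonempty and compact, then every direction is saddle-regular at $x$. Applying (ii) with $x$ as the reference point, we see that $V$ is Lipschitz near $x$ and
$$
V'(x;d)=\min_{y\in S(x)}\max_{\lambda\in\Lambda(x)}\langle\nabla_xL(x,y,\lambda),d\rangle\qquad(d\in\mathbb R^n). \tag{3.2}
$$

Now let $\zeta^k\in\widehat\partial V(x^k)$ with $x^k\xrightarrow{u}\bar x$ and $\zeta^k\to\zeta$. For large $k$, (3.2) holds at $x^k$. Pick $y^k\in S(x^k)$. Then
$$
\langle\zeta^k,d\rangle\le\max_{\lambda\in\Lambda(x^k)}\langle\nabla_xL(x^k,y^k,\lambda),d\rangle\qquad\text{for all }d.
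$$
The set $\nabla_xL(x^k,y^k,\Lambda(x^k))$ is compact and convex, so $\zeta^k=\nabla_xL(x^k,y^k,\lambda^k)$ for some $\lambda^k\in\Lambda(x^k)$. By Lemma 2.4, $(y^k,\lambda^k)$ has a cluster point in $Z_u$. Hence $\zeta\in G_u$.

Finally, regular subgradients of $V$ exist on a dense subset of the interior of the directional neighborhood, and they are bounded there. So $\partial V(\bar x;u)\neq\emptyset$. ∎

We say that the family *contains the canonical perturbations* if $x=(w,c,b)$ and
$$
f(x,y)=f_0(w,y)+\langle c,y\rangle,\qquad P(x,y)=P_0(w,y)+b .
$$
Every convex family has a *canonical extension*, obtained by adjoining the parameters $c\in\mathbb R^m$ and $b\in\mathbb R^p$ with reference value $0$.

**Theorem 3.2.** *Suppose that the family contains the canonical perturbations, and let $u\in\mathbb R^n$.*

(i) *$\displaystyle\limsup_{x\xrightarrow{u}\bar x}Z(x)=Z_u$.*

(ii) *The following are equivalent:*

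- (a) *$u$ is saddle-regular;*
- (b) *$V$ is Lipschitz in direction $u$;*
- (c) *$\displaystyle\limsup_{t\downarrow0,\ u'\to u}|V(\bar x+tu')-V(\bar x)|/t<\infty$.*

(iii) *When these conditions hold, $S(\bar x;u)=Y_u$ and $\partial^cV(\bar x;u)=\operatorname{co}G_u$.*

**Proof.** (i) The inclusion $\subseteq$ is Lemma 2.4(a). For the converse, take $(y^*,\lambda^*)\in Z_u$ and put
$$
q(y,\lambda):=\tfrac12\|y-y^*\|^2-\tfrac12\|\lambda-\lambda^*\|^2 .
$$
Then $(y^*,\lambda^*)$ is the only saddle point of $g_u+q$ on $Y\times\Lambda$. Let $t_k\downarrow0$. By Lemma 2.4, the functions $K(\bar x+t_ku,\cdot,\cdot)+t_kq$ have saddle points $(y^k,\lambda^k)\to(y^*,\lambda^*)$.

A minimizer of the sum of a convex and a differentiable function remains a minimizer when the latter is linearized at that point. Applying this in each variable gives
$$
(y^k,\lambda^k)\in Z(\bar x+t_ku^k),\qquad u^k:=u+(0,\ y^k-y^*,\ \lambda^*-\lambda^k)\to u .
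$$

(ii) Theorem 3.1 gives (a)⇒(b), and (b)⇒(c) is immediate. Under (c) there are $\kappa,\delta>0$ such that
$$
|V(\bar x+tu')-V(\bar x)|\le\kappa t\qquad(0<t\le\delta,\ \|u'-u\|\le2\delta).
$$
Let $x=\bar x+tu'$ with $0<t\le\delta$ and $\|u'-u\|\le\delta$. Consider the convex functions
$$
c\mapsto-V(x-(0,c,0)),\qquad b\mapsto V(x+(0,0,b)).
$$
The first is the conjugate of the proper closed convex function that equals $f(x,\cdot)$ on the feasible set and $+\infty$ elsewhere. Its subdifferential at $0$ is therefore $S(x)$. By (2.2), the subdifferential of the second at $0$ is $\Lambda(x)$.

Both functions are finite on $\delta t\mathcal B$ and vary there by at most $2\kappa t$. Hence $S(x)$ and $\Lambda(x)$ are nonempty subsets of $(2\kappa/\delta)\mathcal B$. By (i), the closed set $Z_u$ is nonempty and bounded.

(iii) The first equality follows from (i) and Theorem 3.1(i). Theorem 3.1(iii) gives $\partial^cV(\bar x;u)\subseteq\operatorname{co}G_u$.

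For the reverse inclusion, let $Z(x)$ be nonempty and compact, and let $y$ and $\lambda$ be exposed points of $S(x)$ and $\Lambda(x)$. In a direction $d=(0,c,b)$, the game at $x$ has payoff $\langle c,y'\rangle+\langle b,\lambda'\rangle$. For suitable $c$ and $b$ its only saddle point is $(y,\lambda)$. Theorem 3.1(iii), applied at $x$, then gives
$$
\nabla_xL(x,y,\lambda)\in\partial V(x;d)\subseteq\partial^cV(x).
$$
A compact convex set is the closed convex hull of its exposed points, and (2.3) holds at $x$. Hence $\nabla_xL(x,y,\lambda)\in\partial^cV(x)$ for all $(y,\lambda)\in Z(x)$. Together with (i), Lemma 2.4(b) and (2.1), this yields $G_u\subseteq\partial^cV(\bar x;u)$. ∎

Without canonical perturbations, saddle-regularity is not necessary for a single family, as a constant family shows. It is, however, necessary for any conclusion drawn from first-order data. Call two convex families with the same $\Omega$ and $\Gamma$ **tangent** if $f,P,\nabla_xf,\nabla_xP$ agree on $\{\bar x\}\times\Omega$. Tangent families have the same $Y$, $\Lambda$, $g_u$ and $G_u$.

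**Theorem 3.3.** *Let $(f,P)$ be any convex family and let $u\ne0$.*

(i) *The direction $u$ is saddle-regular if and only if the value function of every tangent family is Lipschitz in direction $u$.*

(ii) *If $u$ is saddle-regular, then some tangent family satisfies $\tilde S(\bar x;u)=Y_u$ and $\partial\tilde V(\bar x;u)=G_u$.*

**Proof.** We first describe an interpolation. Suppose that $r_k:=\|x^k-\bar x\|$ satisfies $0<r_{k+1}\le r_k/4$, and that $(c^k,b^k)=o(r_k)$. Take a smooth function $\theta$ with $\theta(0)=1$ and support in $\frac12\mathbb B$, and put
$$
(c(x),b(x)):=\sum_k\theta\big((x-x^k)/r_k\big)\,(c^k,b^k).
$$
The terms have disjoint supports. The sum is $C^1$, and it vanishes together with its derivative at $\bar x$. Therefore
$$
f(x,y)+\langle c(x),y\rangle,\qquad P(x,y)+b(x) \tag{3.3}
$$
is a tangent family. Its member at $x^k$ is the member of the canonical extension at $(x^k,c^k,b^k)$.

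(i) If $u$ is saddle-regular, Theorem 3.1 applies to each tangent family. Suppose that it is not. Then $(u,0,0)$ is not saddle-regular for the canonical extension, whose value function we call $\widehat V$. By Theorem 3.2(ii) there are $x^k=\bar x+t_ku^k$, with $t_k\downarrow0$ and $u^k\to u$, and $(c^k,b^k)=o(t_k)$ such that
$$
|\widehat V(x^k,c^k,b^k)-V(\bar x)|/t_k\to\infty .
$$
Since $u\neq0$, we have $r_k/t_k\to\|u\|>0$. After passing to a subsequence, (3.3) is a tangent family whose value function is not Lipschitz in direction $u$.

(ii) First replace $f$ by $f+\|x-\bar x\|^2\|y\|^2$, which gives a tangent family. Choose a sequence $z^k\in Z_u$ having every point of $Z_u$ as a cluster point. By Theorem 3.2(i) for the canonical extension, we can choose inductively $x^k\xrightarrow{u}\bar x$, parameters $(c^k,b^k)=o(r_k)$, and saddle points $(y^k,\lambda^k)$ of the extension at $(x^k,c^k,b^k)$, such that
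$$
0<r_{k+1}\le r_k/4,\qquad \|(y^k,\lambda^k)-z^k\|\le1/k .
$$

Form the family (3.3). For large $k$, the set $\tilde Z(x^k)$ is compact by Theorem 3.1(i), and $\tilde S(x^k)=\{y^k\}$ by strict convexity. So (3.2) gives
$$
\nabla_x\tilde L(x^k,y^k,\lambda^k)\in\widehat\partial\tilde V(x^k).
$$
Taking cluster points, we obtain $G_u\subseteq\partial\tilde V(\bar x;u)$ and $Y_u\subseteq\tilde S(\bar x;u)$. The reverse inclusions are in Theorem 3.1. ∎

**Remark 3.4.** For convex families containing the canonical perturbations, every sufficient condition for directional Lipschitz continuity implies saddle-regularity. For other families, [5, Theorem 3.3] can apply when Theorem 3.1 does not. This is consistent with Theorem 3.3, because metric subregularity and restricted inf-compactness need not pass to tangent families.

## 4. Applications to special cases

### 4.1. Perturbations in all directions

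Call a convex family **stably Lipschitz** at $\bar x$ if the value function of every tangent family is Lipschitz on a neighborhood of $\bar x$.

**Corollary 4.1.** *A convex family is stably Lipschitz at $\bar x$ if and only if $Y$ and $\Lambda$ are nonempty and*
$$
\begin{aligned}
&0\in\operatorname{int}E(r)\quad\text{for all nonzero } r\in\operatorname{rec}Y,\\
&0\in\operatorname{int}F(s)\quad\text{for all nonzero } s\in\operatorname{rec}\Lambda .
\end{aligned} \tag{4.1}
$$

**Proof.** The sets $E(r)$ and $F(s)$ are convex. So by Proposition 2.3 and separation, the condition says that every $u\ne0$ is saddle-regular. Necessity now follows from Theorem 3.3(i).

Conversely, fix a tangent family. By compactness of the unit sphere, finitely many of the directional neighborhoods in Theorem 3.1(i) cover a ball around $\bar x$. On this ball the value function equals (3.1), with the largest of the corresponding radii $\rho$. ∎

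The usual criterion, which is the case $u=0$ of [5, Theorem 3.3(i)], requires the vectors $\nabla_xP(\bar x,y)^Ts$ to vanish. Condition (4.1) requires instead that they surround the origin as $y$ runs through the solutions.

**Example.** Let $n=m=2$ and $\bar x=0$, and consider
$$
\min_{\|y\|\le1}\ x_1y_2\quad\text{s.t.}\quad\langle x,y\rangle=0 .
$$
Here $Y=\mathcal B$, $\Lambda=\mathbb R$ and $F(s)=s\mathcal B$, so the family is stably Lipschitz. Robinson's condition fails, and Gollan's condition fails at every solution in every direction.

For $u_1\ne0$, the game $g_u=u_1y_2+\lambda\langle u,y\rangle$ has the single saddle point
$$
y=(u_2,-u_1)/\|u\|,\qquad\lambda=-u_1u_2/\|u\|^2 .
$$
Theorem 3.1 gives $\partial V(0;u)=\{(y_2,0)+\lambda y\}$. This agrees with the explicit value $V(x)=-x_1^2/\|x\|$ for $x\neq0$.

To compare with [5], treat $y\in\mathcal B$ as a constraint. At this solution $y$, the vector $v=0$ belongs to the critical set $\mathcal C(0,y;u)$ of [5]. The abnormal multiplier $s=1$ then contributes the nonzero vector $y$. Thus none of the four criteria in [5, Theorem 3.3] applies, and the estimates of [5, Theorem 3.1] contain the whole line $(y_2,0)+\mathbb Ry$.

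### 4.2. The number of parameters

Now fix only the unperturbed program, with data $\bar f,\bar P$, and let the convex family through it vary. If $Y$ or $\Lambda$ is empty, no direction is saddle-regular. If both are nonempty and compact, every family is stably Lipschitz. We therefore assume that $Y\times\Lambda$ is nonempty and unbounded.

Let $N$ be the supremum of the numbers of parameters of stably Lipschitz families through this program, with $N=0$ if there is none. For a nonempty closed convex set $C$, put
$$
\iota(C):=\begin{cases}\dim\operatorname{lin}C&\text{if }\operatorname{rec}C\text{ is a subspace},\\ \dim\operatorname{lin}C+1&\text{otherwise.}\end{cases}
$$

**Theorem 4.2.**

(i) *Some convex family through the program has a saddle-regular direction if and only if*
$$
\dim\operatorname{lin}Y\le\dim\Lambda\quad\text{and}\quad\dim\operatorname{lin}\Lambda\le\dim Y .
$$

(ii) *$N$ is the largest dimension of a linear space of real $\dim\Lambda\times\dim Y$ matrices in which every nonzero matrix has its first $\iota(Y)$ columns linearly independent and its first $\iota(\Lambda)$ rows linearly independent.*

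**Proof.** For $C\in\{Y,\Lambda\}$, let $T_C$ be the subspace parallel to $\operatorname{aff}C$. We choose a vector $\ell_C$ and a subspace $H_C\subseteq T_C$ as follows.

- If $\operatorname{rec}C$ is a subspace, put $\ell_C:=0$ and $H_C:=\operatorname{lin}C$.
- Otherwise take $\ell_C$ in the relative interior of the dual cone of $\operatorname{rec}C$. Put $H_C:=\operatorname{lin}C+\mathbb Rr_0$ for some $r_0\in\operatorname{rec}C\setminus\operatorname{lin}C$.

In both cases $\langle\ell_C,\cdot\rangle$ vanishes on $\operatorname{lin}C$ and is positive on $\operatorname{rec}C\setminus\operatorname{lin}C$. Moreover,
$$
\dim H_C=\iota(C),\qquad H_C\subseteq\operatorname{rec}C\cup(-\operatorname{rec}C).
$$
Fix $y_0\in\operatorname{ri}Y$ and $\lambda_0\in\operatorname{ri}\Lambda$. We extend linear maps on $T_Y$ by zero on $T_Y^\perp$.

*Necessity.* By (2.3), $g_u$ has a bilinear part $\langle s,A(u)r\rangle$, where $A(u):T_Y\to T_\Lambda$ depends linearly on $u$. If $A(u)r=0$, then $\langle\cdot,u\rangle$ is constant on $E(r)$. If $A(u)^Ts=0$, it is constant on $F(s)$.

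Let $u$ be saddle-regular and $0\neq r\in\operatorname{lin}Y$. Condition (C1) for $r$ and $-r$ shows that $\langle\cdot,u\rangle$ takes both signs on $E(r)$. So $A(u)$ is injective on $\operatorname{lin}Y$. Likewise $A(u)^T$ is injective on $\operatorname{lin}\Lambda$. This gives the inequalities in (i).

If the family is stably Lipschitz and $u\ne0$, then (4.1) shows that $A(u)$ is injective on $H_Y$ and that $A(u)^T$ is injective on $H_\Lambda$. Since $\iota(Y)+\iota(\Lambda)>0$, the map $u\mapsto A(u)$ is injective. Take orthonormal bases of $T_Y$ and $T_\Lambda$ that begin with bases of $H_Y$ and $H_\Lambda$. The matrices $A(u)$ then form an $n$-dimensional space as in (ii).

*Sufficiency in (i).* Under the two inequalities, a generic $A:T_Y\to T_\Lambda$ is injective on $\operatorname{lin}Y$ and has $A^T$ injective on $\operatorname{lin}\Lambda$. Consider the one-parameter family
$$
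f=\bar f(y)+x\big(\langle\ell_Y,y\rangle-\langle\lambda_0,A(y-y_0)\rangle\big),\qquad P=\bar P(y)+x\big(A(y-y_0)-\ell_\Lambda\big)
$$
at $\bar x=0$. Its game in direction $1$ is
$$
g_1=\langle\lambda-\lambda_0,A(y-y_0)\rangle+\langle\ell_Y,y\rangle-\langle\ell_\Lambda,\lambda\rangle .
$$
For $r\in\operatorname{rec}Y\setminus\operatorname{lin}Y$, condition (C1) holds with $\lambda=\lambda_0$. For $0\neq r\in\operatorname{lin}Y$, it holds with $\lambda=\lambda_0+\tau Ar$ and small $\tau>0$. Condition (C2) is symmetric.

*Sufficiency in (ii).* Let $A(u)$, $u\in\mathbb R^n$, be an injective linear parametrization of a space as in (ii), read in the bases above. We must pass from the subspaces $H_C$ to the whole recession cones.

Let $H_C'$ be a complement of $\operatorname{lin}C$ in $T_C\cap\ell_C^\perp$. Then $T_C=H_C\oplus H'_C$ and $H_C'\cap\operatorname{rec}C=\{0\}$. Let $\Theta_C^\varepsilon$ be the linear map on $T_C$ that is the identity on $H_C$ and multiplication by $\varepsilon$ on $H_C'$. For $\varepsilon=0$ we have
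$$
A(u)\Theta_Y^\varepsilon r\ne0,\qquad A(u)^T\Theta_\Lambda^\varepsilon s\ne0
$$
for all unit vectors $u$, $r\in\operatorname{rec}Y$ and $s\in\operatorname{rec}\Lambda$. By compactness this persists for some $\varepsilon>0$, and then both maps $\Theta_C^\varepsilon$ are invertible.

Put $B(u):=(\Theta_\Lambda^\varepsilon)^TA(u)\Theta_Y^\varepsilon$. Then $B(u)r\ne0$ and $B(u)^Ts\ne0$ for all such $u,r,s$. The convex family
$$
f=\bar f(y)-\langle\lambda_0,B(x)(y-y_0)\rangle,\qquad P=\bar P(y)+B(x)(y-y_0)
$$
has $g_u=\langle\lambda-\lambda_0,B(u)(y-y_0)\rangle$ at $\bar x=0$. For $u\ne0$ and small $\tau>0$, (C1) holds with $\lambda=\lambda_0+\tau B(u)r$, and (C2) holds with $y=y_0-\tau B(u)^Ts$. By Corollary 4.1 the family is stably Lipschitz. ∎

Write $d=2^{4i+j}d'$ with $d'$ odd and $0\le j\le3$. The Radon–Hurwitz number of $d$ is $\operatorname{RH}(d):=8i+2^j$. By the theorem of Adams, Lax and Phillips [1], it is the largest dimension of a linear space of real $d\times d$ matrices whose nonzero members are all invertible.

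**Corollary 4.3.**

(i) *If $\Lambda$ is unbounded, then $N\le\dim Y$. If $Y$ is unbounded, then $N\le\dim\Lambda$. If neither set contains a line, $N$ equals the smallest applicable bound.*

(ii) *If $Y$ and $\Lambda$ are affine spaces of the same dimension $d\ge1$, then $N=\operatorname{RH}(d)$.*

(iii) *If $Y$ is compact and $\Lambda$ is an affine plane, then $N=2\lfloor\dim Y/2\rfloor$.*

**Proof.** (i) If $\iota(\Lambda)\ge1$, a matrix of the space is determined by its first row, which gives the first bound. Columns give the second. If neither set contains a line, then $\iota(Y),\iota(\Lambda)\le1$. It then suffices to place $(u_1,\dots,u_n,0,\dots,0)$ in the first row, the first column, or both.

(ii) The condition in Theorem 4.2(ii) is invertibility, so [1] applies.

(iii) Put $d=\dim Y$. We need linear maps $A_1,A_2:\mathbb R^n\to\mathbb R^d$ such that $A_1u$ and $A_2u$ are independent for $u\ne0$. This forces $n\le d$. If $n=d$ is odd, a real eigenvector of $A_1^{-1}A_2$ violates it. For even $n\le d$, use $u$ and $iu$ in $\mathbb C^{n/2}\subseteq\mathbb R^d$. ∎

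In particular, a family with a unique solution at $\bar x$ is stably Lipschitz exactly when Robinson's condition holds. For a general compact $Y$, the number $N$ is the largest $n$ admitting a bilinear map $\mathbb R^n\times\mathbb R^{\iota(\Lambda)}\to\mathbb R^{\dim Y}$ that vanishes only when an argument does. Evaluating this number in all dimensions is a classical problem of topology, which we do not address.

### 4.3. Linear programs

Let $x=(A,c,b)$, with $A\in\mathbb R^{p\times m}$, and
$$
V(x)=\inf\{\langle c,y\rangle:\ y\in\mathbb R^m,\ Ay+b\le0\}.
$$
This family contains the canonical perturbations, and $\nabla_xL=(\lambda y^T,y,\lambda)$. Here the limiting subdifferential can be computed in every direction, whether or not $V$ is Lipschitz in it.

Write $\bar x=(A,c,b)$ and $u=(A',c',b')$. For $(y,\lambda)\in Y\times\Lambda$, let $I$ be the set of constraints active at $y$. Given $J$ with $\operatorname{supp}\lambda\subseteq J\subseteq I$, consider the following linear system in $(v,\mu)$:
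$$
\begin{aligned}
&(Av+A'y+b')_i=0\ \ (i\in J),\qquad (Av+A'y+b')_i\le0\ \ (i\in I\setminus J),\\
&A^T\mu+A'^T\lambda+c'=0,\qquad \mu_i=0\ \ (i\notin J),\qquad\mu_i\ge0\ \ (i\in J,\ \lambda_i=0).
\end{aligned}\tag{4.2}
$$

**Theorem 4.4.** *For every $u$, the set $\partial V(\bar x;u)$ consists of the triples $(\lambda y^T,y,\lambda)$ with $(y,\lambda)\in Y\times\Lambda$ for which (4.2) is solvable for some such $J$ with $|J|\ge m$.*

**Proof.** Let $x^k=(A^k,c^k,b^k)=\bar x+t_ku^k\xrightarrow{u}\bar x$, and let $(M^k,y^k,\lambda^k)\in\widehat\partial V(x^k)$ converge to $(M,y,\lambda)$. Since $V(x^k)$ is finite, $S(x^k)\ne\emptyset$. For each $\hat y\in S(x^k)$ and all $\Delta,\gamma$,
$$
V(A^k+\Delta,\ c^k+\gamma,\ b^k-\Delta\hat y)\le V(x^k)+\langle\gamma,\hat y\rangle .
$$
Comparison with the subgradient inequality gives $y^k=\hat y$ and $M^k=\lambda^k\hat y^T$. So $y^k$ is the unique solution, and at least $m$ constraints are active at it. By (2.2), $\lambda^k\in\Lambda(x^k)$. Consequently $(y,\lambda)\in Y\times\Lambda$ and $M=\lambda y^T$.

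Along a subsequence, the active set of $y^k$ is a fixed set $J$, and $\operatorname{supp}\lambda\subseteq J\subseteq I$. The pairs $(y^k-y,\lambda^k-\lambda)/t_k$ solve systems of the form (4.2) whose constant terms converge to those of (4.2). The constant terms for which the system is solvable form a polyhedral, hence closed, set. So (4.2) is solvable.

Conversely, let $(v,\mu)$ solve (4.2) with $|J|\ge m$. Choose $A_t=A+tA'+O(t^2)$ whose rows indexed by $J$ have rank $m$. Let $\mathbf 1_J$ be the indicator vector of $J$, and put
$$
y_t:=y+tv,\qquad\lambda_t:=\lambda+t\mu+t^2\mathbf 1_J,\qquad z_t:=Ay+b+t(Av+A'y+b'),
$$
$$
c_t:=-A_t^T\lambda_t,\qquad b_t:=z_t-A_ty_t .
$$
Then $x_t:=(A_t,c_t,b_t)=\bar x+tu+O(t^2)$. For small $t>0$, the vector $z_t$ is nonpositive and vanishes on $J$, while $\lambda_t$ is positive on $J$ and zero elsewhere. Thus $(y_t,\lambda_t)\in Z(x_t)$ and $V(x_t)\to V(\bar x)$.

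Fix such a $t$. For $x=(\tilde A,\tilde c,\tilde b)$ near $x_t$, the rank condition provides a smooth solution $\lambda(x)\ge0$ of $\tilde A^T\lambda+\tilde c=0$, supported on $J$, with $\lambda(x_t)=\lambda_t$. Weak duality gives
$$
V(x)\ge\langle\lambda(x),\tilde b\rangle=\langle\tilde c,y_t\rangle+\langle\lambda(x),\tilde Ay_t+\tilde b\rangle ,
$$
with equality at $x_t$. Since $z_t$ vanishes on $J$, the right-hand side has gradient $(\lambda_ty_t^T,y_t,\lambda_t)$ at $x_t$. This triple therefore belongs to $\widehat\partial V(x_t)$. Letting $t\downarrow0$ finishes the proof. ∎

For $u=0$ we may take $J=I$ and $(v,\mu)=0$. Thus $\partial V(\bar x)$ is generated by all multipliers and by exactly those solutions with at least $m$ active constraints, whether or not these constraints are independent.

### 4.4. Nonconvex terms of higher order

When $\Omega$ is compact, convexity is needed only to first order in the parameter.

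**Proposition 4.5.** *Let $\Omega$ be compact, and let $\eta:\mathbb R^n\times\mathbb R^m\to\mathbb R\times\mathbb R^p$ be $C^2$ with $\eta(\bar x,\cdot)=0$ and $\nabla_x\eta(\bar x,\cdot)=0$. Let $\tilde V$ be the value function of the possibly nonconvex program with data $(\tilde f,\tilde P):=(f,P)+\eta$. If $u$ is saddle-regular for $(f,P)$, then $\tilde V$ is Lipschitz in direction $u$. If $(f,P)$ is stably Lipschitz, then $\tilde V$ is Lipschitz near $\bar x$.*

**Proof.** Enlarge $(f,P)$ by adding an arbitrary affine map $a:\mathbb R^m\to\mathbb R\times\mathbb R^p$, whose coefficients are new parameters. The direction $(u,0)$ is saddle-regular for this convex family. By Theorem 3.1, there is $\rho$ such that all its members in a directional neighborhood have a solution and a multiplier of norm less than $\rho$.

Let $y_x$ minimize
$$
\Phi_x:=\tilde f(x,\cdot)+\rho\operatorname{dist}(\tilde P(x,\cdot),\Gamma)
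$$
on $\Omega$, and let $a_x$ be the first-order Taylor polynomial of $\eta(x,\cdot)$ at $y_x$. Its coefficients are $o(\|x-\bar x\|)$, uniformly in $y_x\in\Omega$. Hence $(x,a_x)$ lies in the directional neighborhood above whenever $x$ lies in a small enough one in direction $u$.

Replacing $\eta(x,\cdot)$ by $a_x$ in $\Phi_x$ gives a convex function that differs from $\Phi_x$ by $o(\|y-y_x\|)$. So $y_x$ minimizes this convex function too. It is the penalty function of the member at $(x,a_x)$, and $\rho$ exceeds the norm of a multiplier, so its minimizers are feasible for that member. Since $a_x(y_x)=\eta(x,y_x)$, we conclude that $\tilde P(x,y_x)\in\Gamma$.

Thus $\tilde V(x)=\min_\Omega\Phi_x$ on the directional neighborhood, and the right-hand side is Lipschitz near $\bar x$. For the last assertion, cover a ball by finitely many directional neighborhoods and use the largest $\rho$. ∎
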